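# Matched Concave Penalized Regression and the Limits of Monotone Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly every penalty in use grows with the size of the coefficients. We show that this has a statistical price. Concave penalties at the universal level recover the oracle least squares estimator once the signals are of order $\sqrt{\log p}$ standard errors. Sorted concave penalties attain the minimax rate $s\log(p/s)$ and improve on it for strong signals. We ask whether one penalty can do both. When $\log(p/s)=o(\log p)$, no coordinatewise monotone penalty can. On every design satisfying the sparse Riesz condition, the oracle property at signal strength $a$ forces a maximum risk of order at least $s(\log p)^2/a^2$. For orthogonal designs this order is attained, and we find the exact selection boundary for monotone penalties that are asymptotically minimax. It lies strictly above the information boundary when $s=p^{1-\vartheta}$ with $\vartheta<0.075$. We then construct a non-monotone penalty of bounded concavity by matching penalty levels to coefficients instead of sorting them. Under a restricted eigenvalue condition alone, it has both the error rate of sorted concave penalties and the oracle property at signal strength of order $\sqrt{\log p}$.

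## 1 Introduction

This paper has two aims. The first is to show that two standard goals of penalized least squares estimation (PLSE), rate minimaxity and variable selection at the smallest possible signal strength, conflict for every penalty that is monotone in the size of the coefficients. The second is to remove the conflict by a small change in the definition of sorted concave penalties.

We work in the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}$$
where $X=(x_1,\dots,x_p)$ is deterministic with $\|x_j\|_2=1$. Relative to the convention $\|x_j\|_2^2=n$ with a known noise level $\sigma$, coefficients are thus measured in units of $\sigma/\sqrt n$. The estimators of interest are global and local minimizers of
$$Q(b)=\|y-Xb\|_2^2/2+\mathrm{Pen}(b).\tag{1.2}$$

Two lines of work lead to different penalty levels. Concave penalties such as the SCAD [10] and the MCP [21], at a level of order $\sqrt{\log p}$, select the true model when the nonzero coefficients are of that order [16, 21]. Their maximum risk over $s$-sparse vectors is of order $s\log p$. The minimax rate is the smaller $s\log(p/s)$ [9]. It is attained without knowledge of $s$ by complexity penalties [1, 4] and by the Slope [3, 5, 19], which lower the penalty level as more variables enter.

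Feng and Zhang [11] brought both lines under a restricted eigenvalue (RE) condition. At the universal level they proved selection consistency and the rate $s+s_1\log p$, where $s_1$ counts the weak signals. For their sorted concave penalties they proved the rate $s+s_1\log(p/s)$, and noted that selection consistency is no longer guaranteed. Later work includes proximal algorithms for these penalties [12] and signal-adaptive rates for iterative thresholding under restricted isometry [17].

The two theorems of [11] concern different estimators, so it is natural to ask whether a single penalty has both properties. The question matters when $\log(p/s)=o(\log p)$, which is exactly when sorting improves the rate.

For monotone penalties the answer is no. A vector with $s$ coefficients of size $a$ can be reached from zero in two ways. If the coefficients enter one at a time, each must raise the penalty by about $\log p$, since otherwise a noise variable would have entered in its place. If they grow together, the penalty rises at a rate equal to the bias of the estimator. Both routes end at the same value, so the area under the bias curve must be at least about $\log p$. This yields the following orders for the signal strength needed for selection consistency. They are sharp for orthogonal designs.

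| Requirement on the risk | Monotone penalties | All penalties |
|---|---|---|
| $s\log p$ | $\sqrt{\log p}$ | $\sqrt{\log p}$ |
| $s\log(p/s)$ | $\log p/\sqrt{\log(p/s)}$ | $\sqrt{\log p}$ |
| $s+s_1\log(p/s)$ | $\log p$ | $\sqrt{\log p}$ |

The whole last column is attained by one explicit penalty, under the RE condition and without knowledge of $s$, $s_1$ or the signal strength.

Conflicts between selection and estimation have been found before. Those of Yang [20] and Leeb and Pötscher [14] concern the parametric rate and apply to all estimators. The present conflict concerns the sparse minimax rate and disappears outside the monotone class. The results of [15] concern the tuning of the Lasso and related methods, and the bias lower bounds of Bellec [2] require convexity. Our lower bounds assume no convexity, separability or symmetry. Separable non-monotone penalties were proposed by Dai and Huling [8]. We know of no earlier result showing that non-monotonicity is necessary.

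Section 2 introduces the penalties and their computation. Section 3 gives the lower bounds and the exact boundaries. Section 4 gives the error bounds under the RE condition. Proofs are in the Appendix.

**Notation:** We write $S=\mathrm{supp}(\beta)$, and $\hat\beta^o$ for the least squares estimator restricted to $S$. Let $\Theta(s)=\{\beta:\|\beta\|_0\le s\}$, and let $\Theta(s,a)$ be its subset on which all nonzero coefficients are at least $a$ in absolute value. An estimator is selection consistent on $\Theta(s,a)$ if $P\{\mathrm{supp}(\hat\beta)=S\}\to1$ uniformly on that set. The $j$-th largest absolute entry of $v$ is $v_j^\#$, and $\Phi$ is the standard normal distribution function.

## 2 Penalty functions

### 2.1 Monotonicity, concavity and solutions

Penalties take values in $[0,\infty]$ and vanish at zero. A penalty is *monotone* if $\mathrm{Pen}(b')\le \mathrm{Pen}(b)$ whenever each $b_j'$ lies between $0$ and $b_j$. The class contains the Lasso, group Lasso, bridge, SCAD, MCP and Slope, all nondecreasing functions of $\|b\|_0$, and the sorted and mixed penalties that [11] builds from monotone univariate families.

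A penalty has *concavity at most* $\kappa$ if $\mathrm{Pen}(b)+\kappa\|b\|_2^2/2$ is convex. For any penalty and any $\kappa\ge0$, we call $\hat\beta$ a *$\kappa$-solution* if it minimizes $Q(b)+\kappa\|b-\hat\beta\|_2^2/2$ over $b$. With $|v|_\kappa^2=\|Xv\|_2^2+\kappa\|v\|_2^2$, this means
$$\mathrm{Pen}(\hat\beta+v)\ge \mathrm{Pen}(\hat\beta)+(y-X\hat\beta)^TXv-|v|_\kappa^2/2\qquad\text{for all }v.\tag{2.1}$$
Global minimizers are the $0$-solutions. For a penalty of concavity at most $\kappa$, the $\kappa$-solutions are exactly the stationary points of $Q$, which we also call local solutions. All estimators are assumed measurable.

### 2.2 Matched concave penalties

Fix $\kappa>0$ and $0<\alpha\le1/2$, and let
$$\lambda_i=4\sqrt{\log\{2p/(\alpha i)\}},\qquad \omega_k=\Big(\sum_{i\le k}\lambda_i^2\Big)^{1/2}.\tag{2.2}$$
Given univariate penalties $\rho_1,\dots,\rho_p$, define the *matched penalty*
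$$\mathrm{Pen}(b)=\max_{\pi}\sum_{i=1}^p\rho_i(b_{\pi(i)}),\tag{2.3}$$
where $\pi$ ranges over permutations. Feng and Zhang use this expression to bound the concavity of sorted penalties. For their families the maximum is attained by sorting. Strong signals then occupy the highest levels, and the largest noise variable faces only $\lambda_{s+1}$.

We take (2.3) as the definition, and choose families for which a strong signal contributes the same amount at every level. The first is the *redescending* family
$$\rho_i(t)=\big(\lambda_i|t|-\kappa t^2/2\big)_+,\qquad \mu=0,\tag{2.4}$$
which follows the parabola of the MCP until it returns to zero. By the rearrangement inequality, (2.3) becomes
$$\mathrm{Pen}(b)=\max_{B\subseteq\{1,\dots,p\}}\Big\{\sum_{i\le |B|}\lambda_i(b_B)_i^\#-\frac\kappa2\|b_B\|_2^2\Big\}.$$
After sorting, dynamic programming evaluates this in $O(p^2)$ operations.

The second family is monotone, and serves to show that our lower bounds are sharp. With $\psi(t;c)=1-(1-|t|/c)_+^2$ and a parameter $a\ge2\lambda_1/\kappa$, let
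$$\rho_i(t)=\frac{\lambda_i^2}{\kappa}\psi\Big(t;\frac{2\lambda_i}{\kappa}\Big)+\frac{\lambda_1^2-\lambda_i^2}{\kappa}\psi(t;a),\qquad \mu=\frac{2\lambda_1^2}{\kappa a}.\tag{2.5}$$
The first term is an MCP at level $\lambda_i$. The second lifts it to the common height $\lambda_1^2/\kappa$, with slope at most $\mu$.

For $b$ supported in a set $S$ of size $s<p$, define the effective number of weak coefficients as
$$k(b)=\min_{0\le m<p}\Big[m+\#\{j\in S:|b_j|<2\lambda_{m+1}/\kappa\}\Big]\le s.\tag{2.6}$$

**Proposition 1.** *For both families, the penalty (2.3) has concavity at most $\kappa$. Let $b$ be as above and $k=k(b)$. Then for all $h$,*
$$\mathrm{Pen}(b+h)-\mathrm{Pen}(b)+\frac\kappa2\|h\|_2^2\ \ge\ \sum_{j=1}^{p-s}(\lambda_{d+j}\vee\mu)(h_{S^c})_j^\#-w\|h\|_2,\tag{2.7}$$
*where $(d,w)=(k,\omega_k)$ for (2.4), and $(d,w)=(s,\omega_k+\mu\sqrt s)$ for (2.5). For (2.5) with $\min_{j\in S}|b_j|\ge a$, we may take $(d,w)=(0,0)$.*

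Under the redescending family, the levels faced by the noise are shifted only by $k$, however many strong signals there are.

### 2.3 Local convex approximation

For $A\ge1$, let $\mathrm{Pen}_A(b)=A^2\mathrm{Pen}(b/A)$. This multiplies $\lambda_i$, $a$ and $\mu$ by $A$ and leaves $\kappa$ unchanged. Choose an integer $t_0\ge1$ with $2^{t_0-1}\ge\|y\|_2$, and set $A_t=\max(1,2^{t_0-t})$. The local convex approximation (LCA) of [11], started at $b^{(0)}=0$, is
$$b^{(t)}\in\mathop{\rm arg\,min}_b\Big\{\|y-Xb\|_2^2/2+\mathrm{Pen}_{A_t}(b)+\kappa\|b-b^{(t-1)}\|_2^2/2\Big\}.\tag{2.8}$$
Each step is a convex program. One linear assignment problem gives the value of its objective and a subgradient.

A local solution $\hat\beta$ is *connected to the origin* if a continuous path of pairs $(A,b)$ leads from a pair with $b=0$ to $(1,\hat\beta)$, with $A\ge1$ and $b$ a local solution for $\mathrm{Pen}_A$ throughout.

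## 3 Properties of monotone PLSE

In the lower bounds of this section the penalty may depend on $X$, $s$ and $a$, but not on $y$. A minimum of monotone penalties plus constants is again monotone, so tuning by the value of the penalized loss is covered. Tuning by an unrelated criterion is not.

### 3.1 General designs

We impose the sparse Riesz condition
$$\phi^2\|u\|_2^2\le\|Xu\|_2^2\le\Lambda\|u\|_2^2\qquad\text{whenever }\|u\|_0\le s+1.\tag{3.1}$$

**Theorem 1.** *Suppose (3.1) holds with $\phi>0$ and $1\le s\le p/2$, and let $a\ge\sqrt{\log p}$. Let $\hat\beta$ be a $\kappa$-solution for a monotone penalty, with $P\{\hat\beta=\hat\beta^o\}\ge0.9$ for all $\beta\in\Theta(s,a)$. There are $c>0$ and $p_0$, depending only on $(\phi,\Lambda,\kappa)$, such that for $p\ge p_0$,*
$$\sup_{\beta\in\Theta(s)}E|\hat\beta-\beta|_\kappa^2\ge \frac{c\,s(\log p)^2}{a^2},\qquad
\sup_{\beta\in\Theta(s)}P\Big\{|\hat\beta-\beta|_\kappa^2\ge\frac{c\,s(\log p)^2}{a^2}\Big\}\ge\frac{c\log p}{a^2}.\tag{3.2}$$

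For $a\asymp\sqrt{\log p}$, the error is of order at least $s\log p$ with probability bounded away from zero. Thus the factor $\log p$ in the universal-level theory of [11] cannot be removed by any monotone penalty that keeps the oracle property. The conclusion holds design by design, including Gaussian designs with $p>n$. It covers global minimizers for arbitrary monotone penalties, where the loss is the prediction error, and every choice of local solution when the concavity is bounded.

### 3.2 The area under the bias curve

In the rest of this section $X=I_p$ and $\hat\beta$ is a global minimizer of (1.2). If the concavity is below one, this is the only local solution. Here the oracle property can be weakened to the absence of false positives, and the constants can be made exact.

With $S$ uniformly distributed over sets of size $s$, define the average bias at signal size $x$ by
$$B(x)=x-E\Big[\frac1s\sum_{j\in S}\hat\beta_j(x1_S+\varepsilon)\Big].$$

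**Theorem 2.** *Let the penalty be monotone and $1\le s<p$. Suppose $P\{\mathrm{supp}(\hat\beta)\not\subseteq \mathrm{supp}(\beta)\}\le\delta$ for all $\beta\in\Theta(s,a)$. Then for every $t>0$,*
$$\int_0^aB(x)\,dx\ \ge\ \frac{t^2}2\,\Phi(a-t)\Big[1-\delta-\{(p-s)\Phi(-t)\}^{-1/2}\Big]-\frac12.\tag{3.3}$$

Suppose $s\le p/2$, $a\ge\sqrt{2\log p}$ and $\delta\to0$. The choice $t=\sqrt{2\log p}-(\log p)^{1/4}$ shows that the area is at least $(1-o(1))\log p$. By the Cauchy–Schwarz inequality, $sB(x)^2$ is at most the largest risk among the vectors $x1_S$. Integrating this bound gives the following.

**Corollary 1.** *Let $p\to\infty$, $1\le s\le p/2$ and $a\ge\sqrt{2\log p}$. Suppose the penalty is monotone and $\hat\beta$ is selection consistent on $\Theta(s,a)$.*

*(i) We have $\sup_{\Theta(s)}E\|\hat\beta-\beta\|_2^2\ge(1-o(1))\,s(\log p)^2/a^2$.*

*(ii) Let $L=\log(ep/s)=o(\log p)$. If for a constant $C$ the risk is at most $CsL$ on $\Theta(s)$ and at most $Cs$ on $\Theta(s,C\sqrt L)$, then $a\ge(1-o(1))\,C^{-1/2}\log p$.*

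Part (ii) applies to any monotone penalty with the rate $s+s_1\log(p/s)$. Removing the bias on moderately strong signals shrinks the area, and so postpones selection consistency from $\sqrt{\log p}$ to $\log p$.

### 3.3 Exact boundaries

Let $s=\lfloor p^{1-\vartheta}\rfloor$ and $a=\sqrt{2r\log p}$, with $0<\vartheta<1$ and $r>0$ fixed. Call $\hat\beta$ *sharp minimax* if
$$\sup_{\Theta(s)}E\|\hat\beta-\beta\|_2^2\le(2+o(1))\,s\log(p/s).$$
The constant 2 is optimal [9]. Define
$$r_0(\vartheta)=\big(1+\sqrt{1-\vartheta}\big)^2,\qquad r_1(\vartheta)=\max\Big\{r_0(\vartheta),\frac{(1+\vartheta)^2}{4\vartheta}\Big\}.$$
The curve $r_0$ is the known information boundary for exact support recovery [7, 13].

**Theorem 3.** *(i) If the PLSE for a monotone penalty is sharp minimax and selection consistent on $\Theta(s,a)$, then $r\ge r_1(\vartheta)$.*

*(ii) There is a monotone penalty, depending only on $p$, whose PLSE is sharp minimax for every $\vartheta$ and selection consistent on $\Theta(s,a)$ whenever $r>r_1(\vartheta)$.*

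*(iii) There is a non-monotone penalty, depending only on $p$, with the same properties whenever $r>r_0(\vartheta)$.*

The two boundaries differ exactly when $\vartheta<x_0^2\approx0.0751$, where $x_0$ is the real root of $5x^3+x^2+3x=1$. As $\vartheta\to0$, $r_0$ tends to 4 while $r_1$ diverges. The penalties in (ii) and (iii) are given explicitly in (A.4).

## 4 Properties of matched concave PLSE

### 4.1 The restricted eigenvalue condition

We return to general designs, with $s=|S|$ and $1\le s<p$. We assume that for some $\phi>0$,
$$\|Xu\|_2\ge\phi\|u\|_2\quad\text{whenever}\quad\sum_{j=1}^{p-s}\frac{\lambda_{s+j}}{\lambda_{s+1}}(u_{S^c})_j^\#\le12\sqrt s\,\|u\|_2.\tag{4.1}$$
This is the type of RE condition used for sorted penalties in [11]. It is needed only at the true support, and no upper sparse eigenvalue is involved.

### 4.2 Error bounds

Let $(d,w)$ be given by Proposition 1 at $b=\hat\beta^o$, taking $(0,0)$ when it is available. Set
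$$W=w+2\sqrt d,\qquad D=3\sqrt s\,(\lambda_{s+1}\vee\mu).$$

**Theorem 4.** *Suppose (4.1) holds and $\kappa\le\phi^2/4$. Use the penalty (2.3) with either family. The following hold in an event $\Omega$ of probability at least $1-\alpha$.*

*(i) For $t\ge t_0$, the iterates (2.8) satisfy*
$$\phi^2\|b^{(t)}-\hat\beta^o\|_2\le\phi\|X(b^{(t)}-\hat\beta^o)\|_2\le 4W/3+4^{t_0-t}D,$$
*and each of their limit points is a local solution.*

*(ii) If $\hat\beta$ is such a limit point, or any local solution connected to the origin, then*
$$\phi^2\|\hat\beta-\hat\beta^o\|_2\le\phi\|X(\hat\beta-\hat\beta^o)\|_2\le4W/3.$$
*In particular, for the redescending family (2.4) and $k=k(\hat\beta^o)$,*
$$\|X(\hat\beta-\hat\beta^o)\|_2^2\le\frac4{\phi^2}\sum_{j\le k}\lambda_j^2.\tag{4.2}$$

The bound (4.2) has no term in $s$, so one inequality gives both selection and estimation. If $\min_{j\in S}|\hat\beta_j^o|\ge x$, then (2.6) gives $k\le(2p/\alpha)e^{-\kappa^2x^2/64}$. The distance to the oracle therefore decays exponentially in the squared signal strength, until it is exactly zero.

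**Corollary 2.** *In the setting of Theorem 4(ii), let $L=\log\{2p/(\alpha s)\}$ and $s_1=\#\{j\in S:|\hat\beta^o_j|<3\lambda_s/\kappa\}$. There is a universal constant $C$ such that, in $\Omega$,*
$$\|X(\hat\beta-\hat\beta^o)\|_2^2\le C\phi^{-2}\big(s+s_1L+s\mu^2\big).\tag{4.3}$$
*Moreover, $\hat\beta=\hat\beta^o$ with probability at least $1-2\alpha$ if $\min_S|\beta_j|\ge3\lambda_1/\kappa$ for (2.4), or $\min_S|\beta_j|\ge2a$ for (2.5).*

*If $X=I_p$, these probabilities tend to one for fixed $\alpha$, and $E\|\hat\beta-\beta\|_2^2\le C(s+L\,Es_1+s\mu^2)$. In that case $L\,Es_1\le s$ when $\min_S|\beta_j|\ge4\lambda_s/\kappa$.*

When $\beta=0$, the iterates stay at zero in $\Omega$. The choice $\alpha=\min(1/2,n/p)$ gives $L\le2\log(2p/s)$, and makes the failure probability vanish when $p/n\to\infty$.

Recall that $E\|X(\hat\beta^o-\beta)\|_2^2=s$. For $\phi$ and $\kappa$ of constant order, the redescending penalty thus attains the rate $s+s_1\log(p/s)$ together with the oracle property at signal strength of order $\sqrt{\log p}$. By Theorem 1 no monotone penalty does so when $\log(p/s)=o(\log p)$. As in [11], the guarantee is for specified local solutions. For $p>n$, a global minimizer under (2.4) may simply interpolate the data with large coefficients.

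For the monotone family, $\mu\asymp(\log p)/a$. Take $X=I_p$, $s\le p/2$ and $a\ge C\sqrt{\log p}$. Corollaries 1 and 2, with the minimax lower bound, show that the smallest maximum risk among monotone penalties that are selection consistent on $\Theta(s,a)$ is of exact order
$$s\log(p/s)+s(\log p)^2/a^2.$$
The choice $a\asymp\log p$ shows that Corollary 1(ii) is also sharp in order. This completes the table in Section 1.

## A Appendix

The proofs follow the order of the statements. The comparison of two routes in Theorems 1 and 2 is a statistical use of cyclic monotonicity [18]. We use three standard Gaussian facts [6].

- If $Z_1,\dots,Z_m$ are centered and jointly Gaussian with $E(Z_i-Z_j)^2\ge\eta^2$ for $i\ne j$, then $E\max_j Z_j\ge c\eta\sqrt{\log m}$ for a universal $c>0$ (Sudakov's inequality).
- For jointly Gaussian variables, $\mathrm{Var}(\max_jZ_j)\le\max_j\mathrm{Var}(Z_j)$.
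- A 1-Lipschitz function of $\varepsilon$ exceeds its median by more than $t$ with probability at most $\Phi(-t)$.

**Proof of Proposition 1.** For (2.4), $\rho_i(t)+\kappa t^2/2=\max(\lambda_i|t|,\kappa t^2/2)$ is convex. For (2.5), $\psi(t;c)+t^2/c^2$ is convex, so each of the two terms has concavity at most $\kappa/2$. Since a maximum of convex functions is convex, the first claim follows.

The slope of (2.5) at $0+$ is $\lambda_i+\mu(1-\lambda_i^2/\lambda_1^2)$, and $\mu\le\lambda_1$. Hence for both families,
$$\rho_i(t)+\kappa t^2/2\ge(\lambda_i\vee\mu)|t|.\tag{A.1}$$
Let $\pi$ attain the maximum in (2.3) at $b$, and let
$$I=\{i:\pi(i)\in S,\ |b_{\pi(i)}|<2\lambda_i/\kappa\}.$$
Counting the indices $i\le m$ and $i>m$ separately gives $|I|\le k$. We bound $\mathrm{Pen}(b+h)$ from below by choosing one permutation.

For (2.4), $\mathrm{Pen}(b)=\sum_{i\in I}\rho_i(b_{\pi(i)})$. Keep $\pi$ on $I$, and assign the highest remaining levels to $S^c$ in decreasing order of $|h_j|$. The $j$-th of these levels is at least $\lambda_{k+j}$. Since $\rho_i$ is $\lambda_i$-Lipschitz, the terms in $I$ decrease by at most $\omega_k\|h\|_2$ in total. The other terms on $S$ are nonnegative. Applying (A.1) on $S^c$ gives (2.7).

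For (2.5), keep all levels assigned to $S$, and reorder those on $S^c$ in the same way. The $j$-th is at least $\lambda_{s+j}$. For $j=\pi(i)\in S$, convexity of $\rho_i(t)+\kappa t^2/2$ and the bound on the slope at $b_j$ give
$$\rho_i(b_j+h_j)-\rho_i(b_j)+\kappa h_j^2/2\ge-(\lambda_i1\{i\in I\}+\mu)|h_j|.$$
This yields (2.7). If $\min_S|b_j|\ge a$, every permutation is optimal at $b$ and all slopes on $S$ vanish. We then assign the levels $1,\dots,p-s$ to $S^c$. $\square$

**Proof of Theorem 1.** Since $\phi\le1$, replacing $a$ by $6a/\phi$ preserves the hypothesis and changes only $c$. So assume $a\ge6\sqrt{\log p}/\phi$. Put $K=\Lambda+\kappa\ge1$.

*Step 1: a random sequence of models.* Let $\varepsilon,\varepsilon_0,\dots,\varepsilon_{s-1}$ be independent $N(0,I_n)$ vectors, and let $\beta_0=0$. Given $\beta_k$ with support $S_k$, let $P_k$ be the projection onto the span of $X_{S_k}$, and let $\eta_k=(I-P_k)\varepsilon_k$. Let $(j_k,\sigma_k)$ maximize $\sigma x_j^T\eta_k$ over $j\notin S_k$ and $\sigma=\pm1$. With $e_j$ the $j$-th unit vector, set
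$$\beta_{k+1}=\beta_k+a\sigma_ke_{j_k},\qquad y_k=X\beta_k+P_k\varepsilon+\eta_k.$$
The sequence $(\beta_k)$ is independent of $\varepsilon$. Given $\beta_k$, we have $y_k\sim N(X\beta_k,I_n)$.

For $k\le s$, let $b_k$ be the vector supported in $S_k$ with $X(b_k-\beta_k)=P_k\varepsilon$. For $k<s$ it is the oracle estimator for $y_k$, with residual $\eta_k$.

Given $\beta_k$, the variables $x_j^T\eta_k$, $j\notin S_k$, are jointly Gaussian. There are at least $p/2$ of them, their variances are at most 1, and by (3.1) their mutual $L_2$ distances are at least $\sqrt2\phi$. By the first two facts above, their maximum exceeds $\tau=c_0\phi\sqrt{\log p}$ with probability $1-o(1)$, for a universal $c_0\in(0,1]$.

Call $k<s$ *good* if $\hat\beta(y_k)=b_k$ and $\sigma_kx_{j_k}^T\eta_k\ge\tau$. Consider the following events.

- (a) At least $s/2$ indices are good.
- (b) $\|b_l-\beta_l\|_\infty\le a/2$ for all $l\le s$.
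- (c) $\|P_s\varepsilon\|_2^2\le100s$.
- (d) $\hat\beta(X\beta_s+\varepsilon)=b_s$.
- (e) $\varepsilon^TX\beta_s\le0$.

By Markov's inequality, (a) and (c) fail with probabilities at most $0.2+o(1)$ and $0.01$. The coordinates in (b) are conditionally Gaussian with variance at most $\phi^{-2}$, so (b) fails with probability at most $s^2e^{-\phi^2a^2/8}=o(1)$. Events (d) and (e) fail with probabilities at most $0.1$ and $0.5$. For large $p$, all five therefore hold with probability at least $0.1$. We work in this event.

*Step 2: adding coefficients one at a time.* Let $k$ be good and $k<l\le s$. Put
$$u=(b_l-b_k)_{S_k},\qquad v=u+(\tau/K)\sigma_ke_{j_k}.$$
By (b) and $\tau/K\le a/2$, each coordinate of $b_k+v$ lies between 0 and the corresponding coordinate of $b_l$. Monotonicity, (2.1) and $X_{S_k}^T\eta_k=0$ give
$$\mathrm{Pen}(b_l)\ge\mathrm{Pen}(b_k+v)\ge\mathrm{Pen}(b_k)+\frac{\tau^2}{2K}-\frac K2\|u\|_2^2.$$
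The vector $u$ is a subvector of $(b_l-\beta_l)-(b_k-\beta_k)$, so $\|u\|_2^2\le\|(P_l-P_k)\varepsilon\|_2^2/\phi^2$.

Apply this with $l$ equal to the next good index after $k$, and with $l=s$ for the last good index. The projections $P_l-P_k$ are mutually orthogonal and $\mathrm{Pen}\ge0$. Summing gives
$$\mathrm{Pen}(b_s)\ge\frac{s\tau^2}{4K}-\frac{50Ks}{\phi^2}.\tag{A.2}$$

*Step 3: growing the coefficients together.* Let $N=\lceil48K^2a^2/\tau^2\rceil$. For $1\le i\le N$, define
$$\gamma_i=\hat\beta\big((i/N)X\beta_s+\varepsilon\big),\qquad h_i=\gamma_i-(i/N)\beta_s,$$
and let $\gamma_0=h_0=0$. Put $\Delta_i=\gamma_i-\gamma_{i-1}=\beta_s/N+h_i-h_{i-1}$. By (2.1) at $\gamma_i$ with $v=-\Delta_i$,
$$\mathrm{Pen}(\gamma_i)-\mathrm{Pen}(\gamma_{i-1})\le(\varepsilon-Xh_i)^TX\Delta_i+\tfrac12|\Delta_i|_\kappa^2\le\varepsilon^TX\Delta_i+\tfrac12|h_i|_\kappa^2+|\Delta_i|_\kappa^2.$$
Here $|\Delta_i|_\kappa^2\le3(Ksa^2/N^2+|h_i|_\kappa^2+|h_{i-1}|_\kappa^2)$. By (c), (d) and (e), we have $\gamma_N=b_s$ and $\varepsilon^TXb_s\le100s$. Summing over $i$ gives
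$$\mathrm{Pen}(b_s)\le100s+\frac{s\tau^2}{16K}+7\sum_{i=1}^N|h_i|_\kappa^2.\tag{A.3}$$

For large $p$, (A.2) and (A.3) show that $\sum_i|h_i|_\kappa^2\ge s\tau^2/(56K)$ with probability at least $0.1$. Given $\beta_s$, each $h_i$ is the estimation error at a point of $\Theta(s)$. Hence the maximum risk is at least $s\tau^2/(560KN)$. By a union bound, the supremum of $P\{|\hat\beta-\beta|_\kappa^2\ge s\tau^2/(56KN)\}$ over $\Theta(s)$ is at least $1/(10N)$. Since $N\asymp a^2/\log p$, this proves (3.2). $\square$

**Proof of Theorem 2.** Let $M(y)=\min_bQ(b)$, so that $0\le M(y)\le\|y\|_2^2/2$. The function $\|y\|_2^2/2-M(y)$ is a supremum of affine functions of $y$, with subgradient $\hat\beta(y)$. Hence increments of $M$ along any segment are integrals of $y-\hat\beta(y)$.

Order the coordinates uniformly at random, let $S_k$ consist of the first $k$, and put $F_k=EM(a1_{S_k}+\varepsilon)$. Then
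$$F_s-F_0=s\int_0^aB(x)\,dx.$$
It suffices to bound each $F_{k+1}-F_k$ from below by the right side of (3.3).

Let $J$ be coordinate number $k+1$. Let $g(x)$ be the value of $M$ at $a1_{S_k}+\varepsilon$ with its $J$-th entry replaced by $x$. Then $g$ is independent of $\varepsilon_J$, and
$$F_{k+1}-F_k=E\{g(a+\varepsilon_J)-g(\varepsilon_J)\}.$$
Multiplying both $x$ and $b_J$ by a factor in $[0,1]$ increases neither the loss nor the penalty. Thus $g\ge g(0)$, and $g$ is nondecreasing on $[0,\infty)$. Also, $g(0)$ is attained with $b_J=0$, so the convex function $f(x)=g(0)+x^2/2-g(x)$ is nonnegative.

Suppose $\hat\beta_J=0$ at some $x\ge t$. Then $f(x)=0=f(0)$, so the event $\mathcal E=\{f(t)=0\}$ occurs.

To bound $P(\mathcal E)$, replace $\varepsilon_J$ by an independent standard normal variable conditioned to exceed $t$. This does not change $\mathcal E$. Given $S_k$, the modified noise vector has likelihood ratio
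$$\frac{\#\{j\notin S_k:\varepsilon_j\ge t\}}{(p-k)\Phi(-t)}$$
with respect to $N(0,I_p)$. The variance of this ratio is at most $1/\{(p-s)\Phi(-t)\}$. So under the modified noise there is no false positive with probability at least $1-\delta-\{(p-s)\Phi(-t)\}^{-1/2}$, and $P(\mathcal E)$ is at least this number. Finally,
$$g(a+\varepsilon_J)-g(\varepsilon_J)\ge(t^2/2)\,1_{\mathcal E}\,1\{a+\varepsilon_J\ge t\}-\varepsilon_J^2/2.$$
Taking expectations and using independence proves (3.3). $\square$

**Proof of Theorem 3.** Write $T=\sqrt{2\log p}$.

(i) Let $\beta=a1_S$ with $S$ uniform over sets of size $s$. The posterior mode of $S$ consists of the $s$ largest observations. It is correct only if $a+\min_S\varepsilon_j>\max_{S^c}\varepsilon_j$, which has vanishing probability when $r<r_0$. Hence $r\ge r_0>1$.

Monotonicity implies $\hat\beta_j\ge\min(0,y_j)$, so $B(x)\le x+1$. Sharp minimaxity gives $B(x)\le(1+o(1))\sqrt\vartheta\,T$ uniformly in $x$. Integrating the smaller of these bounds gives
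$$\int_0^aB(x)\,dx\le\{2\sqrt{r\vartheta}-\vartheta+o(1)\}\log p.$$
Theorem 2 now yields $2\sqrt{r\vartheta}-\vartheta\ge1$, which proves (i).

(ii) and (iii). Let $\mathcal T=\{1,\dots,\lfloor T\rfloor\}$. Put $c_t=T^8pe^{-t^2/2}$ for $t\in\mathcal T$, and $c_\infty=0$. Define
$$\mathrm{Pen}(b)=\min_{t\in\mathcal T\cup\{\infty\}}\Big\{c_t+\sum_jq_t(b_j)\Big\},\tag{A.4}$$
where

- in case (ii), $q_t(u)=\min(t|u|,\,T^2/2+1)$ and $q_\infty(u)=(T^2/2)1\{u\ne0\}$;
- in case (iii), $q_t(u)=(t^2/2)1\{u\ne0\}$, while $q_\infty(u)$ is infinite for $0<|u|<2T$ and zero otherwise.

Let $m_t(x)=\min_u\{(x-u)^2/2+q_t(u)\}$ and $H_t(x)=\{x^2-(|x|-t)_+^2\}/2$. Then

- in case (ii), $m_t=\min(H_t,\,T^2/2+1)$ and $m_\infty(x)=\min(x^2,T^2)/2$;
- in case (iii), $m_t(x)=\min(x^2,t^2)/2$ and $m_\infty(x)=\min\{x^2,(2T-|x|)_+^2\}/2$.

In all cases the minimizing $u$ is zero for $|x|<t\wedge T$, and satisfies $|u|\le2|x|$. Also $0\le m_t(x)\le\min(x^2/2,T^2)$. The PLSE is the coordinatewise minimizer for an index $\hat t$ that minimizes $c_t+\sum_jm_t(y_j)$. Put
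$$G_t=\sum_{j\in S}m_t(y_j),\qquad V_t=\sum_{j\notin S}\varepsilon_j^21\{|\varepsilon_j|\ge t\wedge T\}.$$
Then
$$c_{\hat t}+G_{\hat t}\le c_t+G_t+V_{\hat t}/2\qquad\text{for every }t.\tag{A.5}$$
Integrating the Gaussian tail gives $EV_\infty\le2T^2$ and, for $t\in\mathcal T$,
$$EV_t\le2T^2pe^{-t^2/2},\qquad \mathrm{Var}(V_t)\le CT^4pe^{-t^2/2}.$$

*Risk.* Let $t^*$ be the smallest $t\in\mathcal T$ with $c_t\le s$, so that $t^*=(1+o(1))\sqrt\vartheta\,T$. Let
$$U=V_\infty+\sum_{t\in\mathcal T}(V_t-c_t/T^2)_+.$$
The inequality $E(V-c)_+\le\mathrm{Var}(V)/\{4(c-EV)\}$, valid for $c>EV$, gives $EU=O(T^2)=o(s)$. By (A.5) with $t=t^*$,
$$V_{\hat t}\le c_{\hat t}/T^2+U\le(s+sT^2+V_{\hat t}/2)/T^2+U,$$
so $V_{\hat t}\le4s+2U$. It follows that $E\|\hat\beta_{S^c}\|_2^2\le4EV_{\hat t}=O(s)$. By (A.5) again, $E(G_{\hat t}-G_{t^*})_+=O(s)$.

Let $R=y-\hat\beta$. In case (iii),
$$\|R_S\|_2^2\le2G_{\hat t}\le s(t^*)^2+2(G_{\hat t}-G_{t^*})_+.$$
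In case (ii), $|R_j|\le t^*$ if $\hat t\le t^*$. If $\hat t>t^*$, we have
$$(|R_j|-t^*)_+^2\le2\{m_{\hat t}(y_j)-m_{t^*}(y_j)+1\}.$$
To see this, note that there are two possibilities, with $H_\infty(x)=x^2/2$. Either $R_j=0$ and $m_{\hat t}(y_j)\ge T^2/2\ge m_{t^*}(y_j)-1$. Or $|R_j|=|y_j|\wedge\hat t$ and $m_{\hat t}(y_j)=H_{\hat t}(y_j)\ge H_{t^*}(y_j)+(|R_j|-t^*)_+^2/2$.

In both cases we obtain $E\|R_S\|_2^2\le(1+o(1))s(t^*)^2$, uniformly on $\Theta(s)$. Since $\hat\beta_S-\beta_S=\varepsilon_S-R_S$, the PLSE is sharp minimax.

*Selection.* Fix $r'$ strictly between the relevant boundary and $r$. For large $p$,
$$m_t(x)\ge m_\infty(x)+1\qquad\text{if }t\in\mathcal T,\ t\ge\sqrt\vartheta\,T,\ |x|\ge\sqrt{r'}\,T.$$
In case (ii) this holds because $H_t(x)\ge(2\sqrt{r'\vartheta}-\vartheta)T^2/2$ and $2\sqrt{r'\vartheta}-\vartheta>1$. In case (iii) it holds because $m_t(x)\ge\vartheta T^2/2$, while $m_\infty(x)\le(1-\sqrt{1-\vartheta})^2T^2/2$ and $(1-\sqrt{1-\vartheta})^2<\vartheta$.

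By Markov's inequality, the following hold with probability tending to one, uniformly on $\Theta(s,a)$. At most a fraction $T^{-4}$ of the $j\in S$ have $|y_j|<\sqrt{r'}\,T$, and $V_t<c_t$ for all $t\in\mathcal T$.

In that event, $G_\infty-G_t\le0$ for $t\ge\sqrt\vartheta\,T$. For smaller $t$, $G_\infty-G_t\le sT^2\le c_t/2$. So (A.5) with $t=\infty$ rules out every finite $\hat t$. The selected set is then almost surely $\{j:|y_j|>T\}$. It differs from $S$ with probability at most $2p\Phi(-T)+sp^{-(\sqrt r-1)^2}$, which tends to zero because $r>r_0$. $\square$

**Proof of Theorem 4.** Let $z=X^T(y-X\hat\beta^o)$. Then $z_S=0$, and each $z_j$ is centered Gaussian with variance at most 1. We use a noise event of the type in [3],
$$\Omega=\Big\{\sum_je^{z_j^2/4}\le2p/\alpha\Big\}.$$
By Markov's inequality, $P(\Omega)\ge1-\alpha$. In $\Omega$ we have $z_j^\#\le\lambda_j/2$ for all $j$.

Since $\lambda_j\ge4$, we have $\lambda_j-\lambda_{d+j}\le2\log(1+d/j)$. Moreover,
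$$\sum_j\log^2(1+d/j)\le d\int_0^\infty\log^2(1+1/x)\,dx=\pi^2d/3.$$
Hence in $\Omega$, for all $h$ and $0\le d\le s$,
$$z^Th\le\frac12\sum_{j=1}^{p-s}\lambda_{d+j}(h_{S^c})_j^\#+2\sqrt d\,\|h\|_2.\tag{A.6}$$

Consider one step (2.8) at scale $A$, from $\hat\beta^o+h^-$ to $\hat\beta^o+h$, and let $F$ be its objective. Because $F(b)-\|Xb\|_2^2/2$ is convex,
$$F(\hat\beta^o)\ge F(\hat\beta^o+h)+\|Xh\|_2^2/2.$$
Expand this inequality, and apply (A.6) and Proposition 1 for $\mathrm{Pen}_A$. This gives
$$\|Xh\|_2^2+\frac A2\sum_j(\lambda_{s+j}\vee\mu)(h_{S^c})_j^\#\le(W_A+\kappa\|h^-\|_2)\|h\|_2,\tag{A.7}$$
where $W_1=W$ and $W_A\le A(\omega_s+\mu\sqrt s)+2\sqrt s$. As $(s+1)^s/s!\le e^s$, we have $\omega_s^2\le s\lambda_{s+1}^2+16s\le2s\lambda_{s+1}^2$. Therefore $W_A\le AD$.

Suppose $\kappa\|h^-\|_2\le AD$. Since $(\lambda_{s+j}\vee\mu)/(\lambda_{s+1}\vee\mu)\ge\lambda_{s+j}/\lambda_{s+1}$, inequality (A.7) places $h$ in the cone of (4.1). Consequently,
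$$\phi^2\|h\|_2\le\phi\|Xh\|_2\le W_A+\kappa\|h^-\|_2,\qquad \kappa\|h\|_2\le\phi\|Xh\|_2/4\le AD/2.\tag{A.8}$$

(i) At the start, $\kappa\|\hat\beta^o\|_2\le\kappa\|y\|_2/\phi\le A_1D$. Since $A_{t+1}\ge A_t/2$, (A.8) applies at every step. Let $d_t=\phi\|X(b^{(t)}-\hat\beta^o)\|_2$. Then $d_{t_0}\le W+D$, and $d_t\le W+d_{t-1}/4$ for $t>t_0$. This proves the stated bound.

For $t>t_0$, each step lowers $Q\ge0$ by at least $\kappa\|b^{(t)}-b^{(t-1)}\|_2^2/2$, so the steps tend to zero. Passing to the limit in (2.8) shows that every limit point is a $\kappa$-solution.

(ii) For limit points the bound follows from (i). A local solution for $\mathrm{Pen}_A$ is a step with $h^-=h$. By (A.8), its ratio $\kappa\|h\|_2/(AD)$ cannot lie in $(1/2,1]$.

The subdifferential of $\mathrm{Pen}_A$ at zero grows with $A$. So a path from the origin may be extended to begin at $b=0$ with $A$ so large that the ratio is at most 1. By continuity, the ratio stays at most $1/2$ along the path. At the endpoint, (A.8) gives $\phi\|Xh\|_2\le W+\phi\|Xh\|_2/4$, as required.

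For (2.4), $W=\omega_k+2\sqrt k\le3\omega_k/2$, which gives (4.2). If $\beta=0$, then (A.7) holds with $W_A=0$ and $h^-=0$, so the iterates stay at zero. $\square$

**Proof of Corollary 2.** Take $m=\lfloor s/L\rfloor$ in (2.6). Then $\lambda_{m+1}^2\le16(L+\log L)\le2\lambda_s^2$, so $k\le s/L+s_1$. Since also $k\le s$,
$$\omega_k^2=16\sum_{j\le k}\{L+\log(s/j)\}\le16(kL+s)\le16(2s+s_1L).$$
Together with Theorem 4, this gives (4.3).

The coordinates of $\hat\beta^o-\beta$ have variance at most $\phi^{-2}$. Hence $\|\hat\beta^o-\beta\|_\infty\le\lambda_1/\phi\le\lambda_1/\kappa$ outside an event of probability $p\{\alpha/(2p)\}^8\le\alpha$. Under the stated signal conditions we then have $W=0$, so $\hat\beta=\hat\beta^o$ in $\Omega$.

Now let $X=I_p$. The law of large numbers gives $P(\Omega)\to1$. Put
$$\zeta=\Big\{\sum_j(z_j^\#-\lambda_j/2)_+^2\Big\}^{1/2}.$$
This is a 1-Lipschitz function of $\varepsilon$ with median zero, so $E\zeta^2\le1$. On every sample, (A.6) holds with $2\sqrt d+\zeta$ in place of $2\sqrt d$. For the unique local solution, (A.7) then gives
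$$(1-\kappa)\|\hat\beta-\hat\beta^o\|_2\le W+\zeta,$$
and the risk bound follows. Finally, $\min_S|\beta_j|\ge4\lambda_s/\kappa$ implies $Es_1\le se^{-\lambda_s^2/2}\le s/L$. $\square$
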